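# The price of private certificates for sparse Lipschitz functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A synthetic data set is more useful when it comes with a certificate of its distance to the sensitive original. This certificate must itself be private, and there are often many candidate data sets to certify. We determine how tight such certificates can be when the loss is the largest Wasserstein distance between $s$-dimensional marginals, $s\ge2$. For $K$ candidates and $n$ records in dimension $d$, with $d\le K\le\epsilon n$, the optimal slack under $\epsilon$-differential privacy is $d^{1/s}K^{1-1/s}/(\epsilon n)$, up to a factor $K^{o(1)}$. In particular, certifying $\epsilon n$ given data sets is essentially as hard as generating a good one. If the certificate is published before the candidate is known, a single candidate forces the exponent $1/s$, even under approximate privacy. The lower bounds rest on a construction in which optimal transport carries out the decoding of a locally decodable code.

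## 1 Introduction

Synthetic data allow an institution to share the statistical content of sensitive records without sharing the records. The standard formal requirement on such a release is differential privacy (DP) [Dwork et al., 2006].

**Definition 1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\mathbb P(\mathcal A(D)\in E)\le e^{\epsilon}\,\mathbb P(\mathcal A(D')\in E)+\delta$$
for every event $E$ and all data sets $D,D'$ that differ in one row. It is $\epsilon$-DP if this holds with $\delta=0$.

For continuous data in $T=[0,1]^d$, Donhauser et al. [2023] compare a synthetic measure $\nu$ with the empirical measure $\mu_D$ through the *utility loss*
$$\mathcal U(\mu_D,\nu):=\max_{S\subset[d],\,|S|=s}W_1(\mu_D^S,\nu^S).\tag{1}$$
Here $\nu^S$ is the marginal on the coordinates in $S$, and $W_1$ is the Wasserstein distance for the $\ell_\infty$-metric. Equivalently, (1) is the largest error on a $1$-Lipschitz query that depends on $s$ coordinates. They generate a private measure with loss of order $(\epsilon n)^{-1/s}$, up to logarithms and for fixed $d$. They also release a *certificate*, a private high-probability upper bound on the loss, which can be evaluated at any candidate measure.

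The general guarantee for the slack of this certificate has the same order as the loss of the generator. Yet the loss of one known candidate is a single number of sensitivity $1/n$, and it can be released with error $1/(\epsilon n)$. A curator who reports on many generators and hyper-parameter settings is somewhere between these two cases. This leads to our first question.

<p align="center"><i>Is it easier to privately certify given synthetic data sets than to privately generate a good one?</i></p>

The answer depends on the number $K$ of candidates. In Section 3 we give an efficient algorithm whose slack, for fixed $d$, is of order $K^{1-1/s}/(\epsilon n)$. This improves on the composition bound $K/(\epsilon n)$. In Section 4 we show that the exponent $1-1/s$ is optimal, and we determine the dependence on $d$. The advantage over generation disappears at $K\approx\epsilon n$.

A curator may also be unavailable when a candidate is produced, which raises a second question.

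<p align="center"><i>Can one publish a tight certificate that is later evaluated on a single unknown candidate?</i></p>

For the $\ell_1$-distance between histograms this is possible at the rate $n^{-1/2}$, whatever the number of cells. In Section 5 we show that for the loss (1) the exponent cannot exceed $1/s$, even under $(\epsilon,\delta)$-DP.

### 1.1 Notation

Throughout, $2\le s\le d$, $0<\epsilon\le1$ and $\epsilon n\ge1$. The symbols $\lesssim,\gtrsim$ hide constants that depend on $s$ and on any displayed subscripts. Distances between points are $\ell_\infty$-distances. We write $d_H$ for the Hamming distance between data sets and $\mathrm{Lap}(\lambda)$ for a Laplace variable of scale $\lambda$. For a signed measure $z$ of total mass zero, $\|z\|_W$ is the supremum of $\int f\,dz$ over $1$-Lipschitz functions $f$. Thus $W_1(\mu,\nu)=\|\mu-\nu\|_W$.

Let $\mathcal C_l$ be the partition of $[0,1]^s$ into dyadic cells of side $2^{-l}$. A cell $c$ has center $z_c$ and parent $\hat c$, and $z_\circ$ is the center of the cube. The operator $Q_L$ moves all mass to the centers of the cells of side $2^{-L}$. For a probability measure $\mu$,
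$$Q_L\mu=\delta_{z_\circ}+\sum_{l=1}^L\sum_{c\in\mathcal C_l}\mu(c)\,(\delta_{z_c}-\delta_{z_{\hat c}}).\tag{2}$$
Since $Q_L$ moves each point by at most $2^{-L-1}$, it follows that
$$W_1(\mu,\nu)\le2^{-L}+\sum_{l=1}^L2^{-l}\sum_{c\in\mathcal C_l}|\mu(c)-\nu(c)|.\tag{3}$$

## 2 DP certificates for many candidates

We first make the tightness of a certificate precise.

**Definition 2.** Let $\mathcal N$ be a family of probability measures on $T$, the *candidates*. A *certifier* for $\mathcal N$ is a randomized algorithm that maps $D\in T^n$ to a function $\mathcal B:\mathcal N\to\mathbb R$. It has *slack* $\alpha$ if, for every $D$ and every $\nu\in\mathcal N$,
$$\mathbb P\big(\mathcal U(\mu_D,\nu)\le\mathcal B(\nu)\le\mathcal U(\mu_D,\nu)+\alpha\big)\ge15/16 .$$

For each family, take the infimum of the slack over $\epsilon$-DP certifiers. Let $\alpha_K$ be the supremum of this quantity over families of at most $K$ candidates. Let $\alpha_\infty$ be its value for the family of all probability measures. Then $\alpha_1\le\alpha_2\le\dots\le\alpha_\infty$.

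The guarantee is required for each candidate separately. If it held for all measures simultaneously, then minimizing $\mathcal B$ would generate synthetic data, and lower bounds for generation would apply. Definition 2 allows no such reduction, since the minimizer depends on the noise.

**From estimates to certificates.** Suppose that a private estimate of $\mathcal U(\mu_D,\nu)$ has expected absolute error at most $r$ for all $D$ and $\nu\in\mathcal N$. By Markov's inequality, adding $16r$ gives a certifier with slack $32r$. For upper bounds it therefore suffices to control expected errors.

## 3 An algorithm for the sparse Wasserstein loss

Algorithm 1 pays once for the coarse positions of the records. Each candidate is then charged only for the positions of the records within their cells, which have a much smaller effect on the loss. Step 1 uses the geometric allocation of noise across scales of He et al. [2023]. Step 3 uses the extension of the loss to signed measures, as in the tighter certificate of Donhauser et al. [2023].

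> **Algorithm 1: Certifying $K$ candidates**
>
> **Require:** the data set $D$ and the depth $L=\lceil(\log_2K)/s\rceil$.
>
> 1. For every $S$, $l\le L$ and $c\in\mathcal C_l$, add independent noise $\mathrm{Lap}\big(16\binom ds2^{(L-l)/2}/(\epsilon n)\big)$ to $\mu_D^S(c)$. Insert the noisy values into (2) to obtain a signed measure $\omega^S$.
> 2. Set $\zeta^S:=\omega^S+\mu_D^S-Q_L\mu_D^S$ and keep it secret.
> 3. For each candidate $\nu$, compute $\widehat{\mathcal U}(\nu):=\max_S\|\zeta^S-\nu^S\|_W+\eta$, with fresh noise $\eta\sim\mathrm{Lap}\big(2K2^{-L}/(\epsilon n)\big)$.
> 4. Return $\widehat{\mathcal U}(\nu)$ plus the $15/16$-quantile of $Z:=\max_S\|\omega^S-Q_L\mu_D^S\|_W+|\eta|$.

The law of $Z$ depends neither on the data nor on the candidate. For a finitely supported candidate, Step 3 consists of $\binom ds$ linear programs of polynomial size.

**Proposition 1.** *Algorithm 1 is $\epsilon$-DP and has slack $\lesssim_dK^{1-1/s}/(\epsilon n)$. This remains true if each candidate is chosen after seeing the previous certificates.*

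**Proof.** Each histogram in Step 1 has $\ell_1$-sensitivity $2/n$, and $\sum_{l\le L}2^{-(L-l)/2}\le4$. Hence Step 1 is $\epsilon/2$-DP. Once $\omega^S$ is fixed, replacing a row changes $\zeta^S$ by at most $2\cdot2^{-L-1}/n$ in $\|\cdot\|_W$. Each answer is therefore $\epsilon/(2K)$-DP, and privacy follows by adaptive composition.

Since $\zeta^S-\mu_D^S=\omega^S-Q_L\mu_D^S$, we have $|\widehat{\mathcal U}(\nu)-\mathcal U(\mu_D,\nu)|\le Z$. The slack is at most twice the quantile, hence at most $32\,\mathbb EZ$. Finally, by (2),
$$\mathbb EZ\lesssim_d\frac1{\epsilon n}\Big(\sum_{l\le L}2^{l(s-1)}2^{(L-l)/2}+K2^{-L}\Big)\lesssim\frac{K^{1-1/s}}{\epsilon n}.\qquad\square$$

## 4 Statistical rates for the certificate

Our main result gives the optimal slack as a function of all the parameters.

**Theorem 1.** *Let $K\in\{1,2,\dots\}\cup\{\infty\}$ and $\kappa=\min\{K,\epsilon n\}$. For every $\gamma>0$,*
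$$\frac{\kappa}{\epsilon n}\min\Big\{1,\frac d\kappa\Big\}^{1/s+\gamma}\ \lesssim_\gamma\ \alpha_K\ \lesssim\ \frac{\kappa}{\epsilon n}\min\Big\{1,\frac d\kappa\Big\}^{1/s}\log^3(2\kappa).$$

The lower bound is proved in Appendix B and the upper bound in Appendix C. For $d\le\epsilon n$ there are three regimes, shown here up to subpolynomial factors.

| Number of candidates | Optimal slack | Attained by |
|---|---|---|
| $K\le d$ | $K/(\epsilon n)$ | independent Laplace noise |
| $d\le K\le\epsilon n$ | $d^{1/s}K^{1-1/s}/(\epsilon n)$ | Appendix C.1, or Algorithm 1 for fixed $d$ |
| $K\ge\epsilon n$ | $(d/(\epsilon n))^{1/s}$ | generating private data and measuring the distance to it |

The lower bound comes from the following statement about the Wasserstein distance, which does not involve privacy.

**Theorem 2.** *For every $s\ge2$ and $\gamma>0$ there is $N_0$ with the following property. Let $N\ge N_0$, $g\ge1$ and $n\ge gN^{1+\gamma}$ be integers, and let $k=32N$. Then there are*

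- *data sets $D_\sigma\in([0,1]^s)^n$, for $\sigma\in\{\pm1\}^k$, which agree outside their first $gN$ rows,*
- *finitely supported probability measures $\nu_j^+,\nu_j^-$ on $[0,1]^s$, for $j\in[k]$, and*
- *a number $\Delta\ge gN^{1-1/s-\gamma}/n$,*

*such that for all $\sigma$ and $j$,*
$$W_1(\mu_{D_\sigma},\nu_j^-)-W_1(\mu_{D_\sigma},\nu_j^+)=\sigma_j\Delta.\tag{4}$$

Taking $g=1$, we obtain $k$ pairs of measures such that every pattern of preferences within the pairs is realized by some data set, with margin $k^{-1/s-o(1)}$. This exponent is optimal. Indeed, the $2^k$ measures $\mu_{D_\sigma}$ are $\Delta$-separated, while the metric entropy of the probability measures on $[0,1]^s$ at scale $\Delta$ is $\Delta^{-s+o(1)}$.

**Proof sketch.** A data set can store about $N$ bits by moving records inside $N$ cells of side $N^{-1/s}$. A single cell changes the loss by only $gN^{-1/s}/n$. To read one bit with $N$ times this signal, almost all cells have to contribute to it. We therefore store a codeword of a locally decodable code, in which each message bit is the parity of many small disjoint sets of positions.

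The candidate must make the transport problem compute these parities. We show that the dual transport problem can simulate a nonlinear electrical network, with the Lipschitz function as its potential. The data supply the charges and the candidate specifies the wiring. Parities are then computed by series and parallel connections.

Wiring all cells directly would use too much mass. Instead we decode in a constant number of nested stages. Each stage combines $m=N^{O(\gamma)}$ sub-boxes into a box with just two terminals. Its wiring has an overhead that is polynomial in $m$, and the overheads of the stages add rather than multiply. The full proof is in Appendix A.

**Open problem: the subpolynomial factor.** The constants in the lower bound deteriorate rapidly as $\gamma\to0$. We do not know whether the gap in Theorem 1 can be reduced to a polylogarithmic factor.

### 4.1 Further discussion

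**Comparison with Donhauser et al. [2023].** Their generator, combined with the Laplace mechanism for short lists, gives
$$\alpha_K\lesssim\min\Big\{\frac K{\epsilon n},\ d\Big(\frac{\log^2(2\epsilon n)}{\epsilon n}\Big)^{1/s}\Big\}.$$
For $s=2$, fixed $d$ and $K=\sqrt{\epsilon n}$, this is of order $(\epsilon n)^{-1/2}$, whereas the optimal slack is $(\epsilon n)^{-3/4+o(1)}$. On the other hand, Theorem 1 shows that their exponent $1/s$ is optimal for any certificate that can be evaluated at arbitrary measures.

**Comparison with linear queries.** On a universe of polynomial size, polynomially many linear queries can be answered under $\epsilon$-DP with error $(\epsilon n)^{-1/2}$, up to logarithms [Fitzsimons, 2026]. For fixed $d$, our hard instances also have a universe of polynomial size, and the queries $\mathcal U(\cdot,\nu)$ are convex with sensitivity $1/n$. Nevertheless, $\epsilon n$ of them force the error $(\epsilon n)^{-1/s-o(1)}$.

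**Selecting one candidate.** The exponential mechanism finds a nearly best candidate with excess loss $O(\log(2K)/(\epsilon n))$ [McSherry and Talwar, 2007]. The cost in Theorem 1 comes from reporting on all candidates. By (4), it already arises when one only reports the winners of $K/2$ prescribed pairwise comparisons.

## 5 Certificates for unknown candidates under approximate privacy

For a known list, approximate privacy removes the dependence of the exponent on $s$. The boosting algorithm of Dwork et al. [2010] handles arbitrary low-sensitivity queries. After rounding the data, it gives slack $n^{-1/2}\,\mathrm{polylog}(n,K,1/\delta)$ for fixed $d$ and $\epsilon$. The next result shows that this gain depends on knowing the list.

**Theorem 3.** *Let $\gamma>0$ and $\delta\le1/n$, and let $\epsilon n$ exceed a constant depending on $s$ and $\gamma$. Every $(\epsilon,\delta)$-DP certifier for the family of all probability measures has slack $\gtrsim_\gamma(\epsilon n)^{-1/s-\gamma}$.*

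The proof is in Appendix B.3. For fixed $d$, the bound is matched by Theorem 1 up to a subpolynomial factor.

**Histogram losses behave differently.** The following is a variant of the usual private protocol for the Hamming distance [McGregor et al., 2010]. On a finite domain, publish the bits $b_{c,i}=\mathbf 1\{n\mu_D(c)\ge i\}$, for all cells $c$ and $i\in[n]$, with independent $\mathrm{Lap}(2/\epsilon)$ noise. This is $\epsilon$-DP, since replacing a row changes at most two bits. Given $\nu$, put $a_{c,i}=\min\{1,(n\nu(c)-i+1)_+\}$. Then
$$\|\mu_D-\nu\|_1=2-\frac2n\sum_{c,i}a_{c,i}b_{c,i},\qquad\sum_{c,i}a_{c,i}^2\le n .$$
The plug-in estimate is unbiased and has variance at most $32/(\epsilon^2n)$, for any number of cells. Thus the size of the domain alone does not explain Theorem 3.

## 6 Related work

Private generation in the Wasserstein distance was studied by Boedihardjo et al. [2022] and He et al. [2023]. The loss (1) and its certificates are due to Donhauser et al. [2023]. Later work treats instance optimality [Feldman et al., 2024], smooth queries [Ding et al., 2026] and intrinsic dimension [He, 2026]. These papers concern the quality of a generated measure. We are not aware of earlier work on the optimal slack for many candidates.

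In the sampling model, estimating a Wasserstein distance is almost as hard as estimating the measure [Niles-Weed and Rigollet, 2022]. The same is true of the $\ell_1$-distance [Valiant and Valiant, 2011], so the example in Section 5 shows that sampling bounds do not transfer to our setting. Sketches for the Wasserstein distance have mostly been studied with multiplicative error [Andoni et al., 2009, 2015]. With the argument of Appendix B.2, Theorem 2 shows that a sketch with additive error $\alpha$ on $[0,1]^s$ needs $\alpha^{-s+o(1)}$ bits.

Several of our tools are borrowed. Briët et al. [2012] used locally decodable codes to find large copies of $\ell_\infty^k$ in tensor products of normed spaces, which is the closest precedent we know for Theorem 2. Our code is a classical finite geometry code; see Guo et al. [2013]. The calculus of monotone networks goes back to Minty [1960], and our routing is in the spirit of Pach and Wenger [2001]. Information bounds for private algorithms appear in McGregor et al. [2010] and De [2012]. Appendix C.1 applies the likelihood envelope of Fitzsimons [2026] to Gaussian noise.

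## 7 Conclusion and future work

We determined the optimal slack of private certificates for the sparse Wasserstein loss, up to subpolynomial factors. Short lists of candidates can be certified much more accurately than data can be generated. Lists of length $\epsilon n$, and single unknown candidates, cannot.

**Future work.** The mechanism with the optimal dependence on $d$ is not computationally efficient, and the optimal exponent for known lists under $(\epsilon,\delta)$-DP remains open. Our hard candidates are also highly structured, and their loss is much larger than the slack. It would be useful to find the optimal rates for certificates that may overestimate the loss by a constant factor.

## A Proof of Theorem 2

Fix an integer $h\ge2$ such that $s$ divides $h+1$ and $6/h<\gamma$. Let $q$ be the largest power of two such that $m:=2q^h$ satisfies $m^h\le N$. Then $N<2^{h^2}m^h$, and $q\ge4$ if $N_0$ is large. Put
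$$\theta:=\frac1{8(h+1)q}.$$
We work in $\mathbb R^s$ and rescale to the unit cube at the end.

### A.1 Optimal transport simulates networks

A *network* consists of:

- a finite set of nodes $V\subset\mathbb Z^s$;
- charges $x:V\to\mathbb R$ with sum zero, also viewed as a signed measure;
- oriented edges $e=(a,b)$ between nodes, each an axis-parallel segment;
- for each edge, a convex piecewise linear *cost* $\varphi_e$ with finitely many breakpoints, all in $[-1/8,1/8]$.

The *weight* $M_e$ of an edge is the Lipschitz constant of $\varphi_e$. The *cube* of an edge is the closed $\ell_\infty$-ball of radius $\|a-b\|/2$ around its midpoint. The edge is *clear* if its cube contains no node other than $a$ and $b$. The *energy* of a potential $f:V\to\mathbb R$ is
$$\mathcal E(f)=\sum_{u\in V}x(u)f(u)-\sum_{e=(a,b)}\varphi_e\big(f(b)-f(a)\big).$$

Additive constants in the costs play no role, so we may write $\varphi_e(v)=\beta_0v+\sum_{l\ge1}\beta_l(v-t_l)_+$ with $\beta_l\ge0$ for $l\geq1$. Let $y_l$ be the point of the edge with $\|y_l-b\|-\|y_l-a\|=t_l$, and define
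$$z_e:=\beta_0(\delta_a-\delta_b)+\sum_{l\ge1}\beta_l(\delta_a-\delta_{y_l}).$$
Since $|\beta_0|\le M_e$ and $\sum_{l\ge1}\beta_l\le2M_e$, we have
$$z_e\le3M_e(\delta_a+\delta_b).\tag{5}$$

**Lemma 1.** *Suppose that all edges are clear and that $\mathcal E$ has a maximizer with $\|f\|_\infty\le1/8$. Then $\|x+\sum_ez_e\|_W=C+\max\mathcal E$, where $C$ does not depend on the charges.*

**Proof.** Let $C=\sum_e\sum_{l\ge1}\beta_l\|a-y_l\|$. If $f$ is $1$-Lipschitz on $\mathbb R^s$, then
$$f(y_l)\ge\max_{u\in\{a,b\}}\big(f(u)-\|u-y_l\|\big)=f(a)-\|a-y_l\|+\big(f(b)-f(a)-t_l\big)_+ .\tag{6}$$
Summing gives $\int f\,d(x+\sum_ez_e)\le C+\mathcal E(f|_V)$.

Conversely, extend the given maximizer by $f(y):=\max_{u\in V}(f(u)-\|u-y\|)$. This function is $1$-Lipschitz. It agrees with the maximizer on $V$, because distinct nodes are at distance at least $1$.

It remains to check that (6) is an equality. Consider an edge of length $\ell$. By clearness and integrality, every other node is at distance at least $\ell/2+1/2$ from its midpoint. The point $y_l$ is within $1/16$ of the midpoint. So every other node is at distance at least $\ell/2+7/16$ from $y_l$, while one endpoint is within $\ell/2$. As the values of $f$ on $V$ differ by at most $1/4$, the maximum defining $f(y_l)$ is attained at an endpoint. $\square$

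**States.** Consider a network with two distinguished nodes $\mathsf L,\mathsf R$, its *terminals*. A *state with voltage $v$ and current $J$* consists of a potential with $f(\mathsf L)=0$ and $f(\mathsf R)=v$, and of edge currents $J_e$, such that:

1. $-J_e\in\partial\varphi_e(f(b)-f(a))$ for every edge $e=(a,b)$;
2. at every node, the charge plus the inflow equals the outflow, where an external current $J$ enters at $\mathsf L$ and leaves at $\mathsf R$.

These conditions say that $0$ is a supergradient at $f$ of the concave function
$$f\mapsto\mathcal E(f)-J\big(f(\mathsf R)-f(\mathsf L)\big).\tag{7}$$
Hence $f$ maximizes (7). Directly from the definition, states with equal currents can be joined in series, and their voltages add. States with equal voltages can be joined in parallel, and their currents add.

We name three kinds of edges.

- A *wire* has cost $M|v|$. At voltage $0$ it carries any current in $[-M,M]$.
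- An *open edge* has cost $0$. It carries current $0$ at any voltage.
- An *$I$-clamp* has cost $I(|v-\theta|+|v+\theta|)$. At voltage $\sigma\theta$, with $\sigma=\pm1$, it carries any current $J-\sigma I$ with $|J|\le I$.

### A.2 The layout

We build networks inside nested boxes. A box centered at the origin, with half-sides $w_1,\dots,w_s$, is *proper* if:

- the $w_l$ are powers of two, are at least $4m$, and have ratios at most $m$;
- the terminals are $\mathsf L=-w_1e_1$ and $\mathsf R=w_1e_1$, and all other nodes lie in the interior;
- every edge is clear, and its cube lies in the box.

A *pad* is a cube of half-side $4m$ that contains only its two terminals and a wire between them. It is proper.

Suppose we are given $m$ proper boxes with the same half-sides, called *children*. Suppose also that each child $j$ is assigned to a *branch* $c(j)$, where the branches are numbered $1,2,\dots$ and there are at most $m$ of them. Branches may be empty. We construct a parent box in which the children of each branch are joined in series, and the branches are joined in parallel.

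**The parent.** Its half-sides are $(4mw_1,4w_2,\dots,4w_s)$. Child $j$ is centered at $(4j-2m-2)w_1e_1$. Put $\lambda=\min_lw_l/(4m)$, a positive integer. All new edges are unit edges of the lattice $\lambda\mathbb Z^s$ in the plane of the first two axes, and we give coordinates in this plane.

The *left bus* is the path through the points
$$(-3mw_1,2w_2),\quad(-3mw_1,-3w_2),\quad(0,-3w_2),\quad(0,-4w_2).$$
Its last point is the new terminal $\mathsf L$. The *right bus* and the terminal $\mathsf R$ are their reflections through the origin.

**The branches.** Each branch is oriented from the left bus to the right bus. Over the horizontal extent of child $j$, branch $c$ runs at height
$$y_{c,j}=\begin{cases}-2w_2+\lambda c,&c<c(j),\\0,&c=c(j),\\w_2+\lambda c,&c>c(j).\end{cases}$$
In the middle case, the child takes the place of the segment between its terminals. Since $\lambda c\le w_2/4$, the heights increase strictly in $c$, and the other branches avoid the child. Before the first child and after the last, the branches are horizontal.

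The gap between children $j$ and $j+1$ has width $2w_1\ge8m\lambda$. There each branch changes its height by one vertical move, in its own lattice column strictly inside the gap. We first move the branches that go up, from top to bottom. We then move those that go down, from bottom to top.

When branch $c$ moves up, branch $c+1$ is at height at least $y_{c+1,j+1}>y_{c,j+1}$. When it moves down, branch $c-1$ is at height $y_{c-1,j+1}<y_{c,j+1}$. Hence the branches are vertex-disjoint.

**The parent is proper.** The cube of a new edge lies in the parent and contains no further point of $\lambda\mathbb Z^s$. The children have their corners in this lattice, so the cube meets a child only if an endpoint of the edge lies in that child. This happens only for the horizontal edges at the terminals of the child. In that case the intersection lies in a face, where the terminal is the only node. Thus the new edges are clear. The old edges remain clear, since their cubes lie in their own boxes, which receive no new nodes.

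Finally, we relabel the axes cyclically, so that the half-sides become $(4w_2,\dots,4w_s,4mw_1)$. The terminals are then on the first axis. When we start from pads, the axes are stretched by $m$ in turn, so the ratios never exceed $m$.

**Levels.** A level-$0$ box has pads as children. A level-$i$ box has level-$(i-1)$ boxes as children. Since $s$ divides $h+1$, the level-$h$ box is a cube, of side
$$\Lambda=8m(4^sm)^{(h+1)/s}\lesssim_hm^{2+h/s}.\tag{8}$$
The *grid* of a box is the set of points of its lattice $\lambda\mathbb Z^s$ that lie in the box and in its wiring plane. It contains the endpoints of the new edges and the terminals of the children. It does not depend on the assignment to branches. Since $w_l/\lambda\le4m^2$, it has $O(m^5)$ points.

### A.3 The encoding

Let $\mathcal K$ be the set of functions $\xi:\mathbb F_q^h\to\{\pm1\}$ whose product over every affine line is $1$. In additive notation this is a binary linear code.

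Its defining equations have coefficients in $\mathbb F_2$, so its dimension equals the dimension of their solution space over $\mathbb F_q$. That space contains all polynomials of total degree at most $q-2$, because $\sum_{t\in\mathbb F_q}t^i=0$ for $0\le i\le q-2$. Hence there is a set $P\subset\mathbb F_q^h$ with
$$|P|\ge\binom{q-2+h}{h}\ge\frac{m}{2^{h+1}h!}$$
such that every sign pattern on $P$ extends to a unique codeword.

Let $r=\log_2m$, and index the pads of each level-$0$ box by $\{\pm1\}^r$. A level-$i$ box *stores* a message $\sigma\in\{\pm1\}^{[r]\times P^i}$ as follows.

- At level $0$, put charge $g$ on the left terminal of the pad indexed by $\sigma$. Put charge $-g/2$ on each terminal of the box.
- At level $i\ge1$, index the children by $(p',\eta)\in\mathbb F_q^h\times\{\pm1\}$. For $j\in[r]\times P^{i-1}$, let $\xi_j\in\mathcal K$ satisfy $\xi_j(p)=\sigma_{(j,p)}$ for all $p\in P$. Child $(p',\eta)$ stores the message $(\eta\,\xi_j(p'))_j$.

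The level-$h$ box stores $r|P|^h\gtrsim_hN\log m$ bits. For large $N_0$ this is at least $k=32N$. We use $k$ of these bits and fix the others.

### A.4 The decoding

Let $G=(q^h-1)/(q-1)$ be the number of lines through a point, and put
$$I_0=g/2,\qquad I_i=GI_{i-1}/q,\qquad M_i=2mI_i .$$
Note that $I_{i-1}\le I_i\le gm^i$. Unless specified otherwise, the edges added at level $i$ are wires of weight $M_i$. The wires in the pads count as edges of level $0$.

**Lemma 2.** *For every $i\le h$ and $j\in[r]\times P^i$, the edges of a level-$i$ box can be chosen, independently of the stored message $\sigma$, so that the following holds. Edges of level $i'\le i$ have weight at most $M_{i'}$. For every $\sigma$ and every $|J|\le I_i$, there is a state with voltage $\sigma_j\theta$, current $J$ and $\|f\|_\infty\le(i+1)q\theta$.*

**Proof.** At every level, the left bus has potential $0$ and the right bus has potential $v=\sigma_j\theta$. One branch is empty, and its first edge is an $I_i$-clamp, which carries the current $J-\sigma_jI_i$. It remains to make the rest of the box carry $\sigma_jI_i$. All branch currents will be at most $2I_i$ in absolute value. The bus currents are partial sums of them, so the wires can carry them.

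*Level $0$.* We use two further branches. The first contains the pads whose $j$-th coordinate is $+1$, and its first edge is open. The second contains the remaining pads, and its last edge is open.

If $\sigma_j=+1$, the charge $g$ flows along wires to $\mathsf R$. If $\sigma_j=-1$, it flows along wires to $\mathsf L$. Together with the charges $-g/2$ at the terminals, this balances an external current $\sigma_jg/2=\sigma_jI_0$. The potential takes only the values $0$ and $v$.

*Level $i\ge1$.* Write $j=(j',p)$ and $\xi=\xi_{j'}$, so that $\sigma_j=\xi(p)$. Wire all children for the index $j'$. By induction, child $(p',\eta)$ has a state with voltage $\eta\,\xi(p')\theta$ for every current in $[-I_{i-1},I_{i-1}]$.

The two children $(p,\pm1)$ form a branch whose first edge is open, and it carries no current. For every line $\ell$ through $p$ and every sign $\eta$, the $q-1$ children $(p',\eta)$ with $p'\in\ell\setminus\{p\}$ form a branch. Every child is used once, and there are $2G+2\le m$ branches in total.

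For odd integers $t$ with $|t|\le q-1$, define
$$\chi(t)=(-1)^{(q-1-t)/2},\qquad\psi_+(t)=t+\chi(t),\qquad\psi_-(t)=t .$$
Both $\psi_+$ and $\psi_-$ are nondecreasing on these integers, and are bounded by $q$ in absolute value. The first edge of branch $(\ell,\eta)$ receives the cost that has
$$\text{slope }\ -\frac{I_{i-1}}q\,\psi_\eta(t)\quad\text{on}\quad[-(t+1)\theta,\,-(t-1)\theta]$$
for each such $t$, with the outermost pieces extended linearly. This cost is convex, has weight at most $I_{i-1}$, and has its breakpoints in $[-q\theta,q\theta]\subset[-1/8,1/8]$.

Now let $t=\sum_{p'\in\ell\setminus\{p\}}\xi(p')$. This sum has $(q-1-t)/2$ negative terms. Since $\xi\in\mathcal K$, it follows that $\chi(t)=\xi(p)=\sigma_j$.

The children of branch $(\ell,\eta)$ have total voltage $\eta t\theta$. This leaves the voltage $v-\eta t\theta$ for the first edge, which lies in the interval indexed by $\eta t$. The first edge can therefore carry the current $(I_{i-1}/q)\,\psi_\eta(\eta t)$. So can the children, since its absolute value is at most $I_{i-1}$. The two branches of the line together carry
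$$\frac{I_{i-1}}q\big(\psi_+(t)+\psi_-(-t)\big)=\frac{I_{i-1}}q\,\chi(t)=\frac{I_{i-1}}q\,\sigma_j .$$
Summing over the $G$ lines gives $\sigma_jI_i$, as required.

After the first edge of a branch, the potential outside the children equals $v$ minus the voltages of the remaining children. Its absolute value is thus at most $q\theta$. Inside a child it differs from the value at the left terminal by at most $iq\theta$. This proves the bound on $\|f\|_\infty$. $\square$

### A.5 The data sets and the candidates

Let the level-$h$ box store $\sigma$. The first $gm^h\le gN$ rows of $D_\sigma$ are the positive charges, that is, one group of $g$ rows in each level-$0$ box.

The other rows do not depend on $\sigma$. For every $i\le h$ and every level-$i$ box, we place $\lceil13M_i\rceil$ rows at each point of its grid. The number of rows used so far is
$$\lesssim gm^h+\sum_{i=0}^hm^{h-i}\cdot m^5\cdot gm^{i+1}\lesssim_hgN^{1+6/h}.$$
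For large $N_0$ this is at most $gN^{1+\gamma}\le n$. We place any remaining rows at the origin.

Let $b$ be the counting measure of the fixed rows. Let $b_0$ be the sum of $(g/2)(\delta_{\mathsf L}+\delta_{\mathsf R})$ over the level-$0$ boxes. The charges are then $x_\sigma=n\mu_{D_\sigma}-b-b_0$.

For an index $j$, take the edges given by Lemma 2. With $\mathsf L,\mathsf R$ now denoting the terminals of the level-$h$ box, define
$$n\nu_j^\pm:=b+b_0-\sum_ez_e\pm I_h(\delta_{\mathsf R}-\delta_{\mathsf L}).$$
A node meets at most four edges of any one level. Hence (5) and $I_h\le M_h$ show that $\nu_j^\pm\ge0$. Its total mass is $1$, and it does not depend on $\sigma$. For $J=\pm I_h$,
$$n(\mu_{D_\sigma}-\nu_j^\pm)=x_\sigma-J(\delta_{\mathsf R}-\delta_{\mathsf L})+\sum_ez_e .$$

The energy for the charges $x_\sigma-J(\delta_{\mathsf R}-\delta_{\mathsf L})$ is the function (7). By Lemma 2, for both values of $J$ it has a maximizer with voltage $\sigma_j\theta$ and $\|f\|_\infty\le1/8$. Lemma 1 gives
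$$nW_1(\mu_{D_\sigma},\nu_j^\pm)=C+\max\{\mathcal E(f):f(\mathsf R)-f(\mathsf L)=\sigma_j\theta\}\mp I_h\sigma_j\theta .$$
The first two terms are the same for both candidates. After rescaling to the unit cube, we obtain (4) with $\Delta=2I_h\theta/(n\Lambda)$.

Finally, $G\ge q^{h-1}$ gives $I_h\ge(g/2)q^{h(h-2)}\gtrsim_hgm^{h-2}$, and $\theta\gtrsim_h1/m$. With (8),
$$\Delta\gtrsim_h\frac gn\,m^{h-h/s-5}\gtrsim_h\frac gn\,N^{1-1/s-5/h}.$$
Since $5/h<\gamma$, the theorem follows for large $N_0$. $\square$

**A masked version.** Let $x_i(\sigma)\in\{\pm1\}^r$ be the pad occupied in the $i$-th level-$0$ box, and let $Y=(Y_i)_{i\le m^h}$ be any vectors in $\{\pm1\}^r$. Move the $i$-th group to the pad $X_i=x_i(\sigma)\odot Y_i$, the coordinatewise product. When this box is wired for the index $l\in[r]$, assign pad $x$ to a branch according to the sign of $x(l)Y_i(l)$.

Every level-$0$ box then produces the same voltage as before. So (4) still holds, with the same $\Delta$. In this version the data set depends only on $X=(X_i)$, and the candidates depend only on $j$ and $Y$.

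## B Proofs of the lower bounds

We may assume $\gamma\le1/2$. Since $\gamma$ is arbitrary, it suffices to prove the bounds with $2\gamma$ in place of $\gamma$.

### B.1 Placing several instances in $[0,1]^d$

Let $n\ge2$, $n'=\lfloor n/2\rfloor$ and $\tau=n'/n$. Let $S_1,\dots,S_\rho$ be disjoint sets of $s$ coordinates, and let $D^1,\dots,D^\rho\in([0,1]^s)^{n'}$. We form $D\in T^n$ as follows. Its first $n'$ rows contain $D^i/(2s)$ in the coordinates $S_i$, for every $i$, and zeros elsewhere. Its other rows equal $\mathbf 1=(1,\dots,1)$.

Given $i$ and a probability measure $\nu$ on $[0,1]^s$, let $\nu'$ be $\nu$ scaled by $1/(2s)$ and placed in the coordinates $S_i$, with zeros elsewhere. Put
$$\tilde\nu=\tau\nu'+\frac{1-\tau}s\sum_{l\in S_i}\delta_{\mathbf 1-e_l/2}.$$

**Lemma 3.** *We have $\mathcal U(\mu_D,\tilde\nu)=\frac{1-\tau}2+\frac\tau{2s}W_1(\mu_{D^i},\nu)$.*

**Proof.** On the marginal $S_i$, transporting the two parts separately costs exactly the right-hand side. For the reverse inequality, take an optimal dual function for the first part, with values in $[-1/(2s),0]$ on $[0,1/(2s)]^s$. Extend it by $0$ at $\mathbf 1$ and by $-1/2$ at the points $\mathbf 1-e_l/2$. Since $s\ge2$, these points are at distance at least $3/4$ from the small cube, so the extension is $1$-Lipschitz.

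Any other marginal contains at most $s-1$ coordinates of $S_i$. Its cost is at most $(1-\tau)\frac{s-1}{2s}+\frac\tau{2s}\le\frac{1-\tau}2$. $\square$

### B.2 Proof of the lower bound in Theorem 1

Let $C_0$ be a large constant depending on $s$ and $\gamma$.

**The case $\kappa<C_0$.** It suffices to show $\alpha_1\ge1/(2\epsilon n)$. Take the candidate $\delta_0$. Compare the data set with all rows at $0$ to the one in which $\lfloor1/\epsilon\rfloor$ rows are moved to $\mathbf 1$. Their losses are $0$ and at least $1/(2\epsilon n)$. If the slack $\alpha$ were smaller, the event $\{\mathcal B(\delta_0)\le\alpha\}$ would have probabilities at least $15/16$ and at most $1/16$, respectively. By group privacy their ratio is at most $e$, a contradiction.

**The case $\kappa\ge C_0$.** Choose
$$\rho=\min\{\lfloor d/s\rfloor,\lfloor\kappa/C_0\rfloor\},\qquad N=\Big\lfloor\Big(\frac\kappa{64\rho}\Big)^{1/(1+\gamma)}\Big\rfloor,\qquad g=\rho\lceil1/\epsilon\rceil .$$
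Then $N\ge N_0$ if $C_0$ is large, and $gN^{1+\gamma}\le n/32\le n'$. Take $\rho$ instances of Theorem 2 with $n'$ rows and combine them by Lemma 3.

We obtain data sets indexed by $\sigma\in\{\pm1\}^{32N\rho}$, which agree outside the first $gN$ rows. We also obtain $64N\rho\le K$ candidates, one pair for each bit. The losses within pair $j$ differ by $\sigma_j\Delta'$, where
$$\Delta'\ge\frac{gN^{1-1/s-\gamma}}{2sn}\gtrsim_\gamma\frac\rho{\epsilon n}\Big(\frac\kappa\rho\Big)^{1-1/s-2\gamma}\gtrsim_\gamma\frac\kappa{\epsilon n}\min\Big\{1,\frac d\kappa\Big\}^{1/s+2\gamma}.$$

Suppose that a certifier has slack below $\Delta'$, and let $\sigma$ be uniform. Comparing the two certificates of pair $j$ recovers $\sigma_j$ with probability at least $7/8$. Let $H$ denote the binary entropy in nats. Independence of the bits and Fano's inequality give
$$I(\sigma;\mathcal B)\ge32N\rho\,\big(\log2-H(1/8)\big)\ge10N\rho.\tag{9}$$
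On the other hand, group privacy bounds all log-likelihood ratios between these data sets by $\epsilon gN$. Hence $I(\sigma;\mathcal B)\le\epsilon gN\le2N\rho$, a contradiction. $\square$

### B.3 Proof of Theorem 3

Choose $N$ and $g$ as above, with $\kappa=\epsilon n$ and $\rho=1$. Use the masked version of the construction, with $\sigma$ and $Y$ independent and uniform. The gap is $\Delta'\gtrsim_\gamma(\epsilon n)^{-1/s-2\gamma}$. We restrict $\mathcal B$ to the finitely many candidates that occur.

If the slack is below $\Delta'$, the argument for (9) applies for each value of $Y$. Since the data set depends only on $X$,
$$10N\le I(\sigma;\mathcal B\mid Y)\le I(X;\mathcal B)\le\sum_{i\le m^h}I(X_i;\mathcal B\mid X_{-i}).\tag{10}$$
The last step uses that the $X_i$ are independent.

Fix $X_{-i}$, and let $P_1,\dots,P_m$ be the laws of $\mathcal B$ for the $m$ values of $X_i$. Changing $X_i$ changes $g$ rows, and $\epsilon g\le2$. Group privacy gives $P_x(E)\le e^2P_1(E)+\delta'$ for every event $E$, where $\delta'=e^2g\delta\le e^2/N$.

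Let $E_x$ be the set on which the density of $P_x$ exceeds $2e^2$ times that of $P_1$. Then $P_x(E_x)\le P_x(E_x)/2+\delta'$, so $P_x(E_x)\le2\delta'$. Put $Q=\frac12P_1+\frac1{2m}\sum_xP_x$. The ratio $dP_x/dQ$ is at most $4e^2$ outside $E_x$ and at most $2m$ everywhere. Since $m\le N$, for large $N$ we get
$$\mathrm{KL}(P_x\|Q)\le\log(4e^2)+2\delta'\log(2m)\le4 .$$
Each of the at most $N$ terms on the right of (10) is thus at most $4$, a contradiction. $\square$

## C Proof of the upper bound in Theorem 1

If $K\le\min\{d,\epsilon n\}$, we add $\mathrm{Lap}(K/(\epsilon n))$ noise to each loss. If $K>\epsilon n$ and $d\ge\epsilon n$, we return $\mathcal B\equiv1$. Two cases remain.

### C.1 The case $d<K\le\epsilon n$

Let $F(D)=(\mathcal U(\mu_D,\nu_j))_{j\le K}$. Replacing a row changes $F$ by at most $1/n$ in the $\ell_\infty$-norm. For $t>0$, put
$$A_t(D)=\{F(D')-F(D):d_H(D,D')\le t\}.$$
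Let $\xi$ be a standard Gaussian vector in $\mathbb R^K$, and let $w(A)=\mathbb E\sup_{a\in A}\langle\xi,a\rangle$. Write $\phi_\tau$ for the density of $\tau\xi$. We use the inequality of Vitale [1996]: for every bounded set $A\subset\mathbb R^K$,
$$\int\sup_{a\in A}\phi_\tau(y-a)\,dy=\mathbb E\exp\sup_{a\in A}\Big(\frac{\langle\xi,a\rangle}\tau-\frac{\|a\|_2^2}{2\tau^2}\Big)\le e^{w(A)/\tau}.\tag{11}$$

**Lemma 4.** *Suppose that $W\ge1$ and $w(A_t(D))\le Wt/n$ for all $D$ and $t$. Then there is an $\epsilon$-DP output $y$ with $\mathbb E\|y-F(D)\|_\infty\lesssim W\sqrt{\log(2K)}/(\epsilon n)$.*

**Proof.** Put $\epsilon'=\epsilon/4$, $\tau=2W/(\epsilon'n)$ and $\ell(y)=\|y-F(D)\|_\infty$. Define the envelope
$$p_D(y)=\sup_{D'}e^{-\epsilon'd_H(D,D')}\phi_\tau(y-F(D')).$$
We sample $y$ with density $p_D(y)e^{-\epsilon'n\ell(y)}/Z_D$, where $Z_D$ is the normalizing constant. Replacing a row changes each of the two factors by at most a factor $e^{\epsilon'}$, and $Z_D$ by at most $e^{2\epsilon'}$. Hence the output is $\epsilon$-DP.

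Group the data sets according to $l-1\le\epsilon'd_H(D,D')<l$. By (11), $\int p_D\le\sum_{l\ge1}e^{1-l}e^{l/2}\le5$. Taking $D'=D$ and using Jensen's inequality gives $Z_D\ge\exp(-\epsilon'n\tau\,\mathbb E\|\xi\|_\infty)$. By Jensen's inequality again,
$$e^{\epsilon'n\,\mathbb E\ell(y)}\le\mathbb E\,e^{\epsilon'n\ell(y)}\le5/Z_D .$$
Thus $\mathbb E\ell(y)\le\tau\sqrt{2\log(2K)}+\log5/(\epsilon'n)$. $\square$

The claimed bound follows from Lemma 4 and the next estimate.

**Lemma 5.** *The hypothesis of Lemma 4 holds with $W\lesssim K(d/K)^{1/s}\log^{5/2}(2K)$.*

**Proof.** Let $L=\lceil\log_2(K/d)/s\rceil$ and $1\le l\le L$. Given a probability measure $\pi$ on $T$, draw $n_l=\lceil2^{ls}(l^2+\log d)\rceil$ independent samples. Round them to the centers of the cells of side $2^{-l}$.

By (3) and the Cauchy–Schwarz inequality, the expected $W_1$-error on a fixed marginal is at most
$$2^{-l}+\sum_{i\le l}2^{-i}\sqrt{2^{is}/n_l}\le2\cdot2^{-l}.$$
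One sample changes this error by at most $1/n_l$. By the bounded differences inequality, the maximum over all marginals adds $O(\sqrt{s\log d/n_l})\lesssim2^{-l}$ in expectation. Hence the probability measures have an $O(2^{-l})$-net for $\mathcal U$ of size $e^{H_l}$, where
$$H_l\le n_ldl\lesssim d\,2^{ls}\log^3(2K).$$

If $d_H(D,D')\le t$, then $\mu_{D'}-\mu_D=(t/n)(\pi-\pi')$ for two probability measures $\pi,\pi'$. Also, $\|F(D')-F(D'')\|_\infty\le\mathcal U(\mu_{D'},\mu_{D''})$. Thus $A_t(D)$ splits into at most $e^{2H_l}$ sets of $\ell_\infty$-diameter $O(2^{-l}t/n)$.

We apply dyadic chaining down to level $L$. The links are bounded with $\|a\|_2\le\sqrt K\|a\|_\infty$, and the remainder with $\langle\xi,a\rangle\le\|\xi\|_1\|a\|_\infty$. This gives
$$w(A_t(D))\lesssim\frac tn\Big(K2^{-L}+\sqrt K\sum_{l\le L}2^{-l}\sqrt{d\,2^{ls}\log^3(2K)}\Big)\lesssim\frac tn\,K2^{-L}\log^{5/2}(2K),$$
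where we used $s\ge2$ and $d\,2^{Ls}\lesssim K$. $\square$

### C.2 The case $K>\epsilon n>d$

We use Theorem 1.1 of Fitzsimons [2026]. It states that any $k$ linear queries with values in $[-1,1]$ on a finite universe $\mathcal X$ have an $\epsilon$-DP release with expected maximal error at most
$$129e\sqrt{\log(2|\mathcal X|)\log(2k)/(\epsilon n)}.$$

Let $L=\lceil\log_2(\epsilon n/d)/s\rceil$. For each $l\le L$, apply this result with budget $\epsilon/L$ to the data rounded to cells of side $2^{-l}$. The queries are all $\pm1$-valued functions of the cell of one $s$-marginal. Here $|\mathcal X|=2^{dl}$ and $k\le d^s2^{2^{ls}}$, so the maximal error $E_l$ satisfies
$$\mathbb EE_l\lesssim2^{ls/2}\sqrt{d/(\epsilon n)}\,\log^{3/2}(2\epsilon n).$$

For a probability measure on the centers of the level-$L$ cells of $T$, consider its maximal deviation from the answers at level $l$. Let $\hat\mu$ minimize the sum of these deviations with weights $2^{-l}$. Comparing with the rounded data and using (3),
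$$\mathbb E\,\mathcal U(\mu_D,\hat\mu)\le2^{-L}+2\sum_{l\le L}2^{-l}\,\mathbb EE_l\lesssim\Big(\frac d{\epsilon n}\Big)^{1/s}\log^{5/2}(2\epsilon n).$$
By the triangle inequality, $\mathcal U(\hat\mu,\nu)$ estimates $\mathcal U(\mu_D,\nu)$ with this expected error for every probability measure $\nu$. This completes the proof of Theorem 1. $\square$
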